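# Convex Hull Formulations of Near-Linear Size for Discrete-Time Scheduling with Bounded Random Changeover Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discrete-time mixed-integer programming (MIP) models can treat sequence-dependent changeovers among $n$ tasks with $O(n)$ constraints per period, at the cost of a weaker relaxation. Alternatively, $n^2$ flow variables per period give the convex hull of the single-unit schedules in which tasks may repeat. We show that this choice can be avoided for almost all changeover matrices with bounded entries. If changeover times are drawn independently from a fixed distribution with finite support, then with high probability this hull has a formulation with $O(n\log^4 n)$ variables and constraints per period. For any common distribution on $\{0,\dots,s\}$ we obtain $O(n^{5/3}\log^2 n\log(s+2))$. The first result is nearly optimal when the distribution is not constant and processing times are bounded and at least two. Polynomial size then requires $\Omega(n/\log n)$ additional variables per period, and $n^{1-\delta}$ additional variables per period force $n^{\Omega(\log n)}$ constraints. Finally, under the triangle inequality, $m$ constraints without additional variables can keep the worst-case integrality gap bounded away from two only if the hull has $m^{O(\log\log m)}$ facets besides nonnegativity.

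**Keywords:** Scheduling; integer programming; changeovers; extended formulations; formulation size.

## 1. Introduction

Discrete-time MIP models are a standard tool in production scheduling (Kondili et al., 1993). They have one binary variable for each task and time point, so a unit (machine) with $n$ tasks contributes $n$ variables per period. Sequence-dependent changeovers disturb this economy, because their data are indexed by pairs of tasks.

Two approaches are in use. The first forbids conflicting starts directly and adds no variables (Kondili et al., 1993; Shah et al., 1993; Wolsey, 1997). Velez, Dong and Maravelias (2017) gave facet-defining constraints of this kind and compared eight formulations. In their experiments, small formulations written for single tasks were usually solved faster than larger or tighter ones. The second approach sends a unit flow through variables indexed by pairs of tasks (Karmarkar and Schrage, 1985; Wolsey, 1997; Pessoa et al., 2010). It yields the convex hull of the single-unit schedules with $\Theta(n^2)$ variables per period. We ask whether one formulation can be nearly as small as the former and exactly as tight as the latter.

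The best earlier reduction of the flow model that we know of for unstructured data uses covers by complete bipartite subgraphs, and saves a factor of $\log n$ (Fiorini et al., 2013; Aprile et al., 2017). For bounded, independent random changeover times we save a factor of $n/\log^4 n$. We write single-task constraints inside groups of tasks, and show that polylogarithmically many groups imply every facet. For non-constant distributions and bounded processing times of at least two periods, we also show that substantially fewer additional variables cannot suffice. Table 1 summarizes this case.

**Table 1.** Formulations under the hypotheses of Theorem 3. Counts are per period and hold with high probability; $\delta\in(0,1)$ is fixed.

| Formulation | Additional variables | Constraints | Convex hull |
|---|---|---|---|
| Single-task constraints | $0$ | $O(n)$ | no |
| Pairwise constraints | $0$ | $O(n^2)$ | no |
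| Flow formulation (F) | $\Theta(n^2)$ | $O(n)$ plus bounds | yes |
| Proposed formulation (G) | $O(n\log^4 n)$ | $O(n\log^4 n)$ | yes |
| Any hull formulation with few variables | $\le n^{1-\delta}$ | $n^{\Omega(\log n)}$ | yes |

Our groups come from perfect hashing, which Kaibel et al. (2012) used to build extended formulations. They take a union of polytopes, one per hash function, whereas we intersect relaxations. Lower bounds for formulations with few or no additional variables are known for other problems (Kaibel and Weltge, 2015; Conforti et al., 2020). Ours borrows the counting of zero patterns from work on the minrank of random graphs (Golovnev et al., 2018; Alon et al., 2020).

Section 2 defines the problem and reviews known formulations. Section 3 presents two new formulations, with deterministic conditions under which they give the hull. Section 4 discusses their scope, and Section 5 gives the lower bounds. Longer proofs are in the appendices.

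## 2. Background

### 2.1. Single Unit

There are $n\ge2$ tasks $i\in\mathbf I$, with integer processing times $\tau_i\ge1$ and integer changeover times $\sigma_{ii'}\ge0$, where $\sigma_{ii}=0$. A *run* $(i,t)$ is an execution of $i$ starting at $t\in\{0,\dots,T-1\}$. A *schedule* is a possibly empty sequence of runs in which consecutive runs $(i,t)$ and $(i',t')$ satisfy

$$t'\ge t+\tau_i+\sigma_{ii'}.\tag{1}$$

A task may be run any number of times. We set $X_{it}=1$ if the schedule contains $(i,t)$, and $X_{it}=0$ otherwise. The set of these vectors is $\mathbf H$.

A *relaxation* is a linear system, in $X$ and possibly additional variables, whose projection onto $X$ contains $\mathbf H$. It is a *sharp formulation* if this projection equals $\operatorname{conv}(\mathbf H)$. Its *size* is its number of variables plus constraints, and "per period" means divided by $T$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

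### 2.2. Assumptions and Literature Formulations

**Assumptions.** The following are used only where stated.

*Assumption 1.* The times $\sigma_{ii'}$, $i\ne i'$, are independent and have a common distribution on $\{0,\dots,s\}$ that does not depend on $n$.

*Assumption 2.* The triangle inequality $\sigma_{ii''}\le\sigma_{ii'}+\tau_{i'}+\sigma_{i'i''}$ holds for all $i,i',i''$.

Under Assumption 2, $\mathbf H$ is the single-unit version of the set in Theorem 1 of Velez et al. (2017).

**Formulations without additional variables.** These add changeover constraints to

$$\sum_i\sum_{t'=t-\tau_i+1}^{t}X_{it'}\le1\qquad\forall t.\tag{2}$$

In the notation of Velez et al., and for bounded data, (K), (SI), (SII), (SIII) and (SIIT) add $O(n)$ constraints per period. Formulations (SH) and (P) add $O(n^2)$.

**Formulation (F).** Let $D_{it}$ indicate that a changeover departs from task $i$ at time $t$, and $E_{it}$ that a changeover to $i$ ends at $t$. Variables $U_{it}$ and $V_{it}$ indicate that the unit is idle after $i$ and idle before $i$, respectively. They satisfy

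$$U_{it}=U_{i,t-1}+X_{i,t-\tau_i}-D_{it},\quad V_{it}=V_{i,t-1}+E_{it}-X_{it}\quad\forall i,t;\qquad\sum_iV_{i,-1}=1.\tag{3}$$

All variables are nonnegative. Except for $V_{i,-1}$, those with a negative time index are zero. Changeovers that would end after $T-1$ are omitted throughout.

Formulation (F) consists of (3) and

$$D_{it}=\sum_{i'}Z_{ii't},\qquad E_{it}=\sum_{i'}Z_{i'i,\,t-\sigma_{i'i}}\qquad\forall i,t,\tag{4}$$

where $Z_{ii't}$ indicates a changeover from $i$ to $i'$ (possibly $i'=i$) starting at $t$.

**Proposition 1:** Formulation (F) is sharp. Moreover, $X\in\operatorname{conv}(\mathbf H)$ whenever (3) holds and the supplies $D_{it}$ can be transported to the demands $E_{i't'}$ along pairs with $t'\ge t+\sigma_{ii'}$.

*Proof:* Such a transport, together with (3), is a unit flow in an acyclic network. The flow is a convex combination of paths, and the runs on each path satisfy (1). Conversely, each schedule gives a solution of (F) in which every changeover starts when the preceding run ends. ■

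We will use the supply–demand theorem (Gale, 1957). In a bipartite graph, nonnegative supplies $D$ can be transported to nonnegative demands $E$ if and only if their totals agree and

$$D(\mathbf A)\le E(\Gamma(\mathbf A))\quad\text{for every set }\mathbf A\text{ of supply nodes.}\tag{5}$$

Here $\Gamma(\mathbf A)$ is the set of neighbors of $\mathbf A$, and $D(\mathbf A)$ is the sum of $D$ over $\mathbf A$.

## 3. Proposed Formulations

We remove the variables $Z_{ii't}$ and enforce (5) in another way.

For $\mathbf L,\mathbf R\subseteq\mathbf I$, call a set of pairs $\mathbf C\subseteq\mathbf L\times\mathbf R$ *$r$-dense* if it meets $\mathbf A\times\mathbf B$ whenever $\mathbf A\subseteq\mathbf L$ and $\mathbf B\subseteq\mathbf R$ both have more than $r$ tasks. For such a graph, in each inequality (5) either $\mathbf A$ or the complement of $\Gamma(\mathbf A)$ has at most $r$ members.

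**Proposition 2:** Suppose that $\mathbf C$ contains each pair $(i,i')\in\mathbf L\times\mathbf R$ with $i\ne i'$ independently, with probability at least $p$. Let $r=\lceil4p^{-1}\ln n\rceil$. Then $\mathbf C$ fails to be $r$-dense with probability at most $n^{-2(r+1)}$.

*Proof:* There are at most $n^{2(r+1)}$ choices of $\mathbf A$ and $\mathbf B$ of size $r+1$. Each gives at least $r(r+1)$ pairs of distinct tasks. The set $\mathbf C$ misses all of them with probability at most $e^{-pr(r+1)}\le n^{-4(r+1)}$. ■

### 3.1. Task Groups

A *grouping* is a finite set of groups $g\in\mathbf G$ with task sets $\mathbf I_g$, together with a list of splits. The root group is $g=0$, with $\mathbf I_0=\mathbf I$. A *split* $(g,\mathbf S)$ creates a set $\mathbf S$ of new groups whose task sets partition $\mathbf I_g$; empty parts are allowed. Every group other than the root is created by exactly one split, but a group may be split in several ways.

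Start from the root and repeatedly replace a group by the groups of one of its splits. We call any result a *derived partition*. The grouping is *$r$-separating* if, for every set of at most $r$ tasks, some derived partition places these tasks in different groups.

The next result is standard hashing. Its second part is the two-level scheme of Fredman et al. (1984).

**Proposition 3:** For $1\le r\le n$ there is an $r$-separating grouping with $|\mathbf G|=O(r^3\log n)$, and one with $|\mathbf G|=O(r^2\log^4n)$.

*Proof:* Split the root $\lceil2r\log_2n\rceil$ times, each time assigning the tasks independently and uniformly to $r^2$ groups. One split separates a given $r$-set with probability at least $1-\binom r2/r^2\ge1/2$. The probability that some $r$-set is never separated is therefore at most $n^rn^{-2r}<1$.

For the second bound, let $\ell=\lceil3\log_2n\rceil+1$. Split the root $r$ times at random into $r$ groups. One split puts at least $\ell$ members of a given $r$-set into some group with probability at most $r\binom r\ell r^{-\ell}\le r/\ell!\le n^{-2}$. By the same union bound, the splits can be chosen so that every $r$-set has a split for which this does not happen. Now apply the first construction, with parameter $\min\{\ell,n\}$, inside each of the $r^2$ groups. ■

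### 3.2. Constraints (G)

Partition $\mathbf I\times\mathbf I$ into *classes* $\mathbf C_c\subseteq\mathbf L_c\times\mathbf R_c$, such that all pairs in class $c$ have the same changeover time $\sigma_c$. We divide departures and arrivals among the classes, using variables $D_{cit}$ for $i\in\mathbf L_c$ and $E_{cit}$ for $i\in\mathbf R_c$:

$$D_{it}=\sum_cD_{cit},\qquad E_{it}=\sum_cE_{cit}\qquad\forall i,t\tag{6}$$

$$\sum_iD_{cit}=\sum_{i'}E_{ci',t+\sigma_c}\qquad\forall c,t.\tag{7}$$

Let $W_{cgi't}\ge0$ be the part of $E_{ci't}$ that comes from tasks in group $g$:

$$W_{c0i't}=E_{ci't},\qquad W_{cgi't}=\sum_{g'\in\mathbf S}W_{cg'i't}\qquad\forall c,\ i'\in\mathbf R_c,\ t,\ (g,\mathbf S)\tag{8}$$

$$D_{cit}\le\sum_{i':(i,i')\in\mathbf C_c}W_{cgi',t+\sigma_c}\qquad\forall c,g,\ i\in\mathbf L_c\cap\mathbf I_g,\ t.\tag{9}$$

Symmetrically, let $\bar W_{cgit}\ge0$ be the part of $D_{cit}$ that goes to tasks in group $g$:

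$$\bar W_{c0it}=D_{cit},\qquad\bar W_{cgit}=\sum_{g'\in\mathbf S}\bar W_{cg'it}\qquad\forall c,\ i\in\mathbf L_c,\ t,\ (g,\mathbf S)\tag{10}$$

$$E_{ci',t+\sigma_c}\le\sum_{i:(i,i')\in\mathbf C_c}\bar W_{cgit}\qquad\forall c,g,\ i'\in\mathbf R_c\cap\mathbf I_g,\ t.\tag{11}$$

Formulation (G) consists of (3) and (6)–(11). At the root, (9) is a single-task constraint: a departure from $i$ must be matched by an arrival that $i$ can reach. Its weakness is that several tasks can claim the same arrival. Tasks in different groups of a derived partition cannot.

**Theorem 1:** Suppose that every class is $r$-dense and that the grouping is $r$-separating. Nonnegative values $D_{cit},E_{cit}$ extend to a solution of (7)–(11) if and only if there is $Z\ge0$ with

$$D_{cit}=\sum_{i':(i,i')\in\mathbf C_c}Z_{ii't},\qquad E_{ci',t+\sigma_c}=\sum_{i:(i,i')\in\mathbf C_c}Z_{ii't}.\tag{12}$$

Consequently (G) is sharp. Its size is $O\big(|\mathbf G|\sum_c(|\mathbf L_c|+|\mathbf R_c|)\big)$ per period.

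*Proof:* Fix $c$ and $t$, and drop these indices. Given $Z$, set

$$W_{gi'}=\sum_{i\in\mathbf I_g:(i,i')\in\mathbf C}Z_{ii'},\qquad\bar W_{gi}=\sum_{i'\in\mathbf I_g:(i,i')\in\mathbf C}Z_{ii'}.$$

Equations (7), (8) and (10) hold. Every term $Z_{ii'}$ on the left of (9) or (11) also occurs on the right, so these hold too.

Conversely, assume (7)–(11) and let $\mathbf A\subseteq\mathbf L$. If $|\mathbf A|\le r$, choose a derived partition in which the tasks $i\in\mathbf A$ lie in distinct groups $g(i)$. By (8), the values $W_{gi'}$ over this partition sum to $E_{i'}$. Hence (9) gives

$$D(\mathbf A)\le\sum_{i'\in\Gamma(\mathbf A)}\ \sum_{i\in\mathbf A}W_{g(i)i'}\le E(\Gamma(\mathbf A)).$$

If $|\mathbf A|>r$, then $\mathbf B=\mathbf R\setminus\Gamma(\mathbf A)$ has at most $r$ members, by density. The same argument with (10) and (11) gives $E(\mathbf B)\le D(\mathbf L\setminus\mathbf A)$. By (7), this again implies $D(\mathbf A)\le E(\Gamma(\mathbf A))$.

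Thus (5) holds and $Z$ exists. Equations (6) and (12) give (4), so sharpness follows from Proposition 1. There are at most $|\mathbf G|$ splits, which gives the size bound. ■

We next apply Theorem 1 to data that combine block structure with random variation. The *type* of a changeover is its duration, together with any cost and resource data.

**Corollary 1:** Fix $p>0$. Let $\mathbf I\times\mathbf I$ be partitioned into blocks $\mathbf L\times\mathbf R$, and let $\Lambda$ be the sum of $|\mathbf L|+|\mathbf R|$ over the blocks. Suppose that each block has a list of types. Suppose also that the pairs of distinct tasks independently receive types from their block's list, each listed type having probability at least $p$. Then w.h.p. there is a sharp formulation of size $O(\Lambda\log^4n)$ per period, for every horizon and all processing times.

In particular, under Assumption 1 the size is $O(n\log^4n)$ per period.

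*Proof:* Make each pair $(i,i)$ a class, and classify the other pairs by block and type. A block has at most $1/p$ types, so $\sum_c(|\mathbf L_c|+|\mathbf R_c|)\le\Lambda/p+2n=O(\Lambda)$. By Proposition 2 and a union bound, w.h.p. all classes are $r$-dense with $r=O(\log n)$. Apply Theorem 1 with the first grouping of Proposition 3. Under Assumption 1 there is one block, and $\Lambda=2n$. ■

For example, if the distribution depends on the product families of the two tasks and there are $q$ families, then $\Lambda=2qn$.

### 3.3. Constraints (GW)

On a fine time grid there may be too many distinct changeover times for (G) to be small. We then combine changeovers of different durations over windows of time.

Fix an integer $\lambda\ge0$, and keep $Z_{ii't}$ for the pairs with $\sigma_{ii'}<\lambda$. Assign every other changeover $(i,i',t)$ to the *bundle* $c=(l,\theta)$ given by

$$l=\lfloor\log_2(\sigma_{ii'}-\lambda+1)\rfloor,\qquad\theta=2^l\lceil t/2^l\rceil.\tag{13}$$

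The *departure node* of this changeover is $(i,t)$, and its *arrival node* is $(i',t+\sigma_{ii'})$. A bundle has variables $D_{cit},\bar W_{cgit}$ at its departure nodes, and $E_{ci't'},W_{cgi't'}$ at its arrival nodes. Sums below run over the variables that exist.

Formulation (GW) consists of (3), equations (8) and (10) at the nodes of every bundle, and

$$D_{it}=\sum_{i'}Z_{ii't}+\sum_cD_{cit},\qquad E_{it}=\sum_{i'}Z_{i'i,t-\sigma_{i'i}}+\sum_cE_{cit}\qquad\forall i,t\tag{14}$$

$$\sum_{i,t}D_{cit}=\sum_{i',t'}E_{ci't'}\qquad\forall c\tag{15}$$

$$\sum_{t''\ge t}D_{cit''}\le\sum_{i'}\ \sum_{t'\ge t+\sigma_{ii'}}W_{cgi't'}\qquad\forall c,\ \text{departure nodes }(i,t),\ g:i\in\mathbf I_g\tag{16}$$

$$\sum_{t''\le t'}E_{ci't''}\le\sum_i\ \sum_{t\le t'-\sigma_{ii'}}\bar W_{cgit}\qquad\forall c,\ \text{arrival nodes }(i',t'),\ g:i'\in\mathbf I_g.\tag{17}$$

Theorem 2 requires density only of the short changeovers (proof in Appendix 1).

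**Theorem 2:** Suppose that all changeover times are at most $s$, that $\{(i,i'):\sigma_{ii'}\le\lambda\}$ is $r$-dense in $\mathbf I\times\mathbf I$, and that the grouping is $r$-separating. Let $\nu$ be the number of pairs with $\sigma_{ii'}<\lambda$. Then (GW) is sharp and has size $O(\nu+|\mathbf G|\,n\log(s+2))$ per period.

**Corollary 2:** Let the times $\sigma_{ii'}$, $i\ne i'$, be independent with any common distribution on $\{0,\dots,s\}$. Both $s$ and the distribution may depend on $n$. Then w.h.p. there is a sharp formulation of size $O(n^{5/3}\log^2n\log(s+2))$ per period.

*Proof:* Let $p=n^{-1/3}\ln^2n$, with $n$ large enough that $p<1$. Let $\lambda$ be the least integer with $\Pr[\sigma_{ii'}\le\lambda]\ge p$. By the Chernoff bound, w.h.p. $\nu\le n+2pn^2$. Proposition 2 gives $r=O(n^{1/3}/\log n)$. The second grouping of Proposition 3 then has $|\mathbf G|=O(n^{2/3}\log^2n)$. ■

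## 4. Remarks

### 4.1. Use in Larger Models

Either formulation can be written for each unit of a model with assignment, demand or due-date constraints. We do not claim to obtain the convex hull of such a model. Under the hypotheses of Theorem 1 or 2, its LP bound equals the bound obtained with (F). It is therefore at least as strong as the bound from any changeover constraints that are valid for $\mathbf H$. This covers all formulations compared by Velez et al. except (W), which requires that no task be repeated.

Neither theorem uses the triangle inequality. If the changeovers in each class of (G) have the same type, then their costs and resource use are linear in the variables $D_{cit}$. By (12), the equivalence with (F) extends to models with these features.

### 4.2. Test Instances

Velez et al. draw changeover times from intervals that start at zero and have length at most nine periods. They then lower entries that violate the triangle inequality, and round to the grid.

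Take the initial draws to be independent and uniform, and let $\lambda$ be the least rounded value that has positive probability. Each initial draw rounds to $\lambda$ with probability at least $1/18$, and lowering entries preserves density. Thus w.h.p. Theorem 2 applies with $r=O(\log n)$ and $\nu\le n$. With the first grouping of Proposition 3, the size is $O(n\log^4n)$ per period.

This statement is asymptotic. At the sizes they tested, $n\le25$, our groupings give a model larger than (F). We report no computations.

### 4.3. Nonzeros

Under Assumption 1 each task lies in $O(\log^2n)$ groups, so (G) has $O(n^2\log^2n)$ nonzeros per period. Some dense rows are unavoidable in a small periodic formulation.

Indeed, for fixed processing times and a long enough horizon, $\mathbf H$ determines the changeover matrix. If the distribution is not constant, each matrix has probability $2^{-\Omega(n^2)}$. Consider sharp formulations generated by repeating one pattern in every period, with $O(\log n)$ bits per nonzero. W.h.p. such a pattern needs $\Omega(n^2/\log n)$ nonzeros. In particular, no network model of this kind has a near-linear number of arcs per period.

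### 4.4. Bipartite Graphs

The proof of Theorem 1 also describes the convex hull of the edge incidence vectors of an $r$-dense bipartite graph. If a nonempty polyhedron $\mathbf Q$ has an extended formulation with $m$ inequalities, then $\{x:x\cdot y\le1\ \forall y\in\mathbf Q\}$ has one with $m+1$ (Martin, 1991).

Applying this to the edge polytope and adding nonnegativity, as in Aprile et al. (2017), gives the stable set polytope when no vertex is isolated. Hence almost every bipartite graph on $n+n$ vertices has a stable set polytope of extension complexity $O(n\log^4n)$. Their bound, which holds for all bipartite graphs, is $O(n^2/\log n)$.

## 5. Size and Tightness of Formulations

Every formulation contains the $nT$ variables $X_{it}$, so under Assumption 1 the size in Corollary 1 is optimal up to a factor $O(\log^4n)$. One might still hope that far fewer *additional* variables suffice if more constraints are allowed. Theorem 3 excludes this, whatever the additional variables represent and however they are shared between periods (proof in Appendix 2).

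**Theorem 3:** Suppose that Assumption 1 holds with a non-constant distribution, and that $2\le\tau_i\le\tau^{\max}$ for a constant $\tau^{\max}$. There is a constant $\gamma\in(0,1)$ such that w.h.p. the following holds for all $T\ge1/\gamma$ and all integers $a\ge1$ with $\gamma^an\ge\ln n$. Every sharp formulation with at most $\gamma^anT/\ln n$ additional variables has at least

$$\gamma T\binom{\lfloor n/2\rfloor}{a}$$

inequalities.

Taking $a$ to be a large constant shows that polynomially many inequalities per period require $\Omega(n/\log n)$ additional variables per period. Taking $a=\lfloor\delta\ln n/(2\ln(1/\gamma))\rfloor$ gives the last row of Table 1.

For relaxations without additional variables we can also treat approximation, one matrix at a time. The *gap* of a relaxation is the largest ratio of its optimum to the optimum over $\mathbf H$, when a nonzero, nonnegative linear profit function of $X$ is maximized. Theorem 4 and Corollary 3 are proved in Appendix 3.

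**Theorem 4:** Suppose that Assumption 2 holds, and let $\phi$ be the number of facets of $\operatorname{conv}(\mathbf H)$ other than $X\ge0$. Consider a relaxation without additional variables that consists of $X\ge0$ and $m\ge3$ other inequalities. If its gap is at most $2/(1+\varepsilon)$, where $0<\varepsilon\le1$, then

$$\phi\le m^{\,1+2\varepsilon^{-2}\ln(4\varepsilon^{-2}\ln m)}.$$

**Corollary 3:** In the setting of Theorem 3, suppose also that $s\le\min_i\tau_i$. Then (2) and $X\ge0$ have gap at most $2$. W.h.p., every relaxation with no additional variables and $n^{O(1)}$ inequalities has gap at least $2-o(1)$.

In this setting, polynomially many changeover constraints without additional variables are asymptotically no stronger, for the worst objective, than omitting changeovers altogether. Formulation (G) has gap $1$.

## 6. Conclusions

For bounded, independent random changeover times, the single-unit convex hull can be modeled with a near-linear number of variables and constraints per period. Single-task constraints suffice, provided that they are written within suitable groups of tasks. Under the hypotheses of Theorem 3, the number of additional variables per period needed for a polynomial-size hull formulation lies between $\Omega(n/\log n)$ and $O(n\log^4n)$.

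The upper bounds rest on a density condition and are not claimed for all matrices. We have not shown that the exponent $5/3$ in Corollary 2 is optimal. Every grouping gives valid constraints, so splits can also be added one at a time; whether a few splits help in practice remains to be tested.

## Notation

| Symbol | Meaning |
|---|---|
| $i\in\mathbf I$, $t$ | Tasks ($n$ in total) and time points ($T$ in total) |
| $g\in\mathbf G$, $\mathbf I_g$ | Groups and their task sets |
| $c$ | Classes in (G), bundles in (GW) |
| $\mathbf H$ | Incidence vectors of schedules |
| $\tau_i$, $\sigma_{ii'}$ | Processing and changeover times |
| $X_{it}$, $Z_{ii't}$ | Start of a run and of a changeover |
| $D$, $E$ | Departures and arrivals |
| $W$, $\bar W$ | Arrivals by origin group, departures by destination group |

## Appendix 1: Proof of Theorem 2

*Size.* By (13), a changeover in bundle $(l,\theta)$ has departure time $t$ and arrival time $t'$ with

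$$\theta-2^l<t\le\theta,\qquad\theta+\lambda\le t'<\theta+\lambda+2^{l+1}.\tag{A1}$$

A bundle therefore has at most $3n2^l$ nodes. If it is nonempty, then $2^l\le T$ and $\theta\le T-1$. So at most $2T/2^l$ nonempty bundles have a given $l$. There are $O(\log(s+2))$ values of $l$, and each node carries $O(|\mathbf G|)$ variables and constraints.

*Validity.* Given a solution of (F), define each bundle variable as the corresponding sum of $Z_{ii't}$ over the bundle. All equations hold. Each changeover counted on the left of (16) or (17) is also counted on the right.

*Sharpness.* Take a solution of (GW). By (14) and (15), the totals of $D_{it}$ and $E_{it}$ agree. By Proposition 1, it suffices to prove (5) for the graph that joins $(i,t)$ to $(i',t')$ when $t'\ge t+\sigma_{ii'}$.

Given a set of supply nodes, let $\alpha_i$ be its earliest time for task $i$, or $T$ if there is none. Put $\beta_{i'}=\min_i(\alpha_i+\sigma_{ii'})$. The neighbors of the set are the nodes with $t'\ge\beta_{i'}$, so it is enough to prove

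$$\sum_i\sum_{t\ge\alpha_i}D_{it}\le\sum_{i'}\sum_{t'\ge\beta_{i'}}E_{i't'}.\tag{A2}$$

Substitute (14). Any retained variable $Z_{ii't}$ that occurs on the left also occurs on the right. It remains to prove (A2) for the variables of each bundle $c=(l,\theta)$.

Let $\mathbf A=\{i:\alpha_i\le\theta\}$ and $\mathbf B=\{i':\beta_{i'}>\theta+\lambda\}$. For $i\in\mathbf A$ and $i'\in\mathbf B$ we have $\sigma_{ii'}\ge\beta_{i'}-\alpha_i>\lambda$. By density, one of two cases holds.

(1) $|\mathbf A|\le r$. By (A1), only tasks in $\mathbf A$ contribute to the left of (A2). Choose a derived partition separating them. For each contributing task $i$, use (16) for its group, at its earliest departure node with $t\ge\alpha_i$. Every term on the right has $t'\ge\beta_{i'}$. Summing and using (8) gives (A2).

(2) $|\mathbf B|\le r$. By (A1), only tasks in $\mathbf B$ have arrival nodes with $t'<\beta_{i'}$. Choose a derived partition separating them, and use (17) at the latest such node of each task. Every term on the right has $t<\beta_{i'}-\sigma_{ii'}\le\alpha_i$. Summing and using (10) gives

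$$\sum_{i'}\sum_{t'<\beta_{i'}}E_{ci't'}\le\sum_i\sum_{t<\alpha_i}D_{cit}.$$

Together with (15), this gives (A2). ■

## Appendix 2: Proof of Theorem 3

Let $\sigma_0$ be the least value that has positive probability, and let $p\in(0,1)$ be that probability. Put $\rho=\min\{p,1-p\}$ and $N=\lfloor n/2\rfloor$. Fix disjoint sets $\mathbf L,\mathbf R$ of $N$ tasks. Join $u\in\mathbf L$ and $v\in\mathbf R$ by an edge $uv$ when $\sigma_{uv}=\sigma_0$.

For an integer $a\ge1$ write $\mu=\rho^{a+3}$. Call $a$ *admissible* if $\mu\ge N^{-1/4}$.

**Properties of the graph.** W.h.p., the following hold for all admissible $a$.

**(P1)** Every $v\in\mathbf R$ has more than $a$ neighbors. For any disjoint $\mathbf A',\mathbf A''\subseteq\mathbf L$ with at most $a+2$ tasks in total, at least $\mu N$ tasks of $\mathbf R$ are adjacent to all of $\mathbf A'$ and to none of $\mathbf A''$.

**(P2)** Let $k\ge1$ be an integer, and let $\mathbf A_1,\dots,\mathbf A_h$ be disjoint $a$-subsets of $\mathbf L$. Suppose that a real $h\times N$ matrix has rank at most $k$, and that its entry $(l,v)$ is zero unless $v\in\Gamma(\mathbf A_l)$.ven then it has at most $8kN\ln N/\mu$ nonzero entries.

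For (P1), the degrees have mean $pN$, while $a=O(\log N)$. The other counts have mean at least $2\mu N\ge2N^{3/4}$, and there are $\exp(O(\log^2N))$ of them. The Chernoff bound applies.

For (P2), we use a theorem of Rónyai et al. (2001): a list of $x$ polynomials of degree at most $d$ in $y$ variables has at most $\binom{xd+y}{y}$ zero patterns. The entries of a matrix of rank at most $k$ are quadratic polynomials in at most $2kN$ variables. So there are at most $(2N^2+1)^{2kN}\le N^{6kN}$ patterns.

By adding zero rows we may assume that $h=\lfloor N/a\rfloor$. There are then at most $N^N$ families of sets. For a fixed family, the events $v\in\Gamma(\mathbf A_l)$ are independent, and each fails with probability $(1-p)^a\ge\mu$. A fixed pattern with more than $8kN\ln N/\mu$ nonzeros therefore satisfies the support condition with probability at most $N^{-8kN}$. Summing $N^{-kN}$ over $k$ and $a$ proves (P2).

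**A bound for one time point.** Call a function on the edges *additive* if it is a function of $u$ plus a function of $v$. For an $a$-subset $\mathbf A\subseteq\mathbf L$, let $S_{\mathbf A}(uv)$ be $1$ if $u\notin\mathbf A$ and $v\in\Gamma(\mathbf A)$, and $0$ otherwise.

**Lemma:** Suppose that (P1) and (P2) hold, and that $k$ is an integer with

$$1\le k\le\frac{\mu^4N}{70a^2\ln N}.\tag{A3}$$

Let $\mathcal V$ be a vector space of functions on the edges that contains the additive functions and has dimension at most $k$ modulo them. Let $\mathcal N\subseteq\mathcal V$ consist of nonnegative functions. If every $S_{\mathbf A}$ is a nonnegative combination of members of $\mathcal N$, then $|\mathcal N|\ge\frac12\binom Na$.

*Proof:* Condition (A3) implies that $a$ is admissible. Let $\mathcal V_{\mathbf A}$ consist of the members of $\mathcal V$ that vanish on all edges $uv$ with $v\notin\Gamma(\mathbf A)$. Call $(\mathbf A,v)$ *regular* if, for every $f\in\mathcal V_{\mathbf A}$, the value $f(uv)$ is the same for all $u\in\Gamma(v)\setminus\mathbf A$.

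*Step 1: Most pairs are regular.* Call $v'\in\mathbf R\setminus\Gamma(\mathbf A)$ a *witness* for $(\mathbf A,v)$ if $f(uv)\ne f(u'v)$ for some $f\in\mathcal V_{\mathbf A}$ and some $u,u'\in\Gamma(v)\cap\Gamma(v')$. By (P1), every pair that is not regular has at least $\mu N$ witnesses.

Fix $v'$ and disjoint $a$-sets $\mathbf A_1,\dots,\mathbf A_h$, where $h=\lfloor N/a\rfloor\ge N/(2a)$. For each $v$, let $\Phi_v$ be the span of the functionals

$$f\mapsto f(uv)-f(u'v)-f(uv')+f(u'v'),\qquad u,u'\in\Gamma(v)\cap\Gamma(v').$$

All of these vanish on additive functions.

Choose $f_l\in\mathcal V_{\mathbf A_l}$ and $\varphi_v\in\Phi_v$ so that $\varphi_v(f_l)\ne0$ whenever $v'$ is a witness for $(\mathbf A_l,v)$. This is possible because each requirement asks that a nonzero polynomial in the choices does not vanish. If $v'\in\Gamma(\mathbf A_l)$, take $f_l=0$.

The matrix $(\varphi_v(f_l))$ has rank at most $k$. Its entry is zero when $v\notin\Gamma(\mathbf A_l)$, since $f_l$ then vanishes on all edges at $v$ and at $v'$. By (P2), $v'$ is a witness for at most a fraction $16ak\ln N/(\mu N)$ of the pairs $(\mathbf A_l,v)$.

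Averaging over a uniformly random family gives the same bound for all pairs $(\mathbf A,v)$. Summing over $v'$ shows that the fraction of pairs that are not regular is at most

$$\eta=\frac{16ak\ln N}{\mu^2N}.$$

*Step 2: Choice of a reference task.* For $v_0\ne v$, let $\mathcal D(v_0,v)$ be the space of functions

$$u\mapsto f(uv_0)-f(uv)\quad\text{on }\Gamma(v_0)\cap\Gamma(v),\qquad f\in\mathcal V.$$

Additive functions give exactly the constants, so this space has dimension at most $k+1$.

Consider its members with at most $a$ nonzero values, and let $\mathbf J(v_0,v)$ be the union of their supports. Their span has a basis chosen among them, so $|\mathbf J(v_0,v)|\le a(k+1)$. Put $\mathbf J(v_0,v_0)=\emptyset$.

Call $(\mathbf A,v_0,v)$ *good* if $(\mathbf A,v_0)$ and $(\mathbf A,v)$ are regular and $\mathbf A\cap\mathbf J(v_0,v)=\emptyset$. By (A3), the fraction of triples that are not good is at most

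$$2\eta+\frac{a^2(k+1)}N\le\frac{34a^2k\ln N}{\mu^2N}<\frac{\mu^2}2.$$

So, for at least half of the sets $\mathbf A$, fewer than $\mu^2N^2$ triples $(\mathbf A,v_0,v)$ are not good. Fix such a set. By (P1), at least $\mu N$ tasks are adjacent to all of $\mathbf A$. For one of them, $v_0$, fewer than $\mu N$ tasks $v$ give a triple that is not good. In particular, $(\mathbf A,v_0)$ is regular.

*Step 3: Some member of $\mathcal N$ identifies $\mathbf A$.* The function $S_{\mathbf A}$ is positive on an edge at $v_0$. Choose $f\in\mathcal N$ that is positive on this edge and has a positive coefficient in the representation of $S_{\mathbf A}$. By nonnegativity, $f$ vanishes wherever $S_{\mathbf A}$ does. Thus $f\in\mathcal V_{\mathbf A}$, and $f$ vanishes on all edges at $\mathbf A$. By regularity, $f(uv_0)$ has a constant value $y_0>0$ for $u\in\Gamma(v_0)\setminus\mathbf A$.

Let $v\in\Gamma(\mathbf A)\setminus\{v_0\}$ give a good triple, and let $y$ be the constant value of $f(uv)$ for $u\in\Gamma(v)\setminus\mathbf A$. On $\Gamma(v_0)\cap\Gamma(v)$, the function $f(uv_0)-f(uv)$ equals $0$ inside $\mathbf A$ and $y_0-y$ outside it.

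Suppose that $y\ne y_0$. Since $\mathcal D(v_0,v)$ contains the constants, it then contains the indicator function of the nonempty set $\mathbf A\cap\Gamma(v)$. This contradicts $\mathbf A\cap\mathbf J(v_0,v)=\emptyset$. Hence $y=y_0>0$.

Let $\mathbf R_f$ be the set of tasks in $\mathbf R$ that are incident with an edge on which $f>0$. We have shown that

$$\mathbf R_f\subseteq\Gamma(\mathbf A),\qquad|\Gamma(\mathbf A)\setminus\mathbf R_f|<\mu N.$$

For distinct $a$-sets, (P1) gives $|\Gamma(\mathbf A)\setminus\Gamma(\mathbf A')|\ge\mu N$. The same $f$ therefore cannot be chosen for two sets. ■

**Valid inequalities.** For a time $\theta$ and an $a$-set $\mathbf A\subseteq\mathbf L$, define

$$(\alpha_i,\beta_i)=\begin{cases}(\theta,\ \theta)&i\in\mathbf A\\(\theta+1,\ \theta)&i\notin\mathbf A\cup\mathbf R\\(\theta+\sigma_0+1,\ \theta+\sigma_0)&i\in\Gamma(\mathbf A)\\(\theta+\sigma_0+1,\ \theta+\sigma_0+1)&i\in\mathbf R\setminus\Gamma(\mathbf A).\end{cases}$$

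Then $\alpha_i\le\beta_i+1$ and $\beta_{i'}\le\alpha_i+\sigma_{ii'}$ for all $i,i'$. Every schedule satisfies

$$\sum_i\ \sum_{\alpha_i-\tau_i\le t<\beta_i}X_{it}\le1.\tag{A4}$$

Indeed, if a run of $i$ ends at or after $\alpha_i$, then the next run, of task $i'$, starts at or after $\beta_{i'}$. It is not counted in (A4), and it ends at or after $\alpha_{i'}$. By induction, no run after a counted run is counted.

**Summation over time points.** Put $\omega=2(\tau^{\max}+s)$ and $\gamma=\rho^{16}/(6000\omega)$. For $T\ge1/\gamma$, let $q=\lfloor T/\omega\rfloor-1\ge T/(3\omega)$ and $\Theta=\{\omega,2\omega,\dots,q\omega\}$.

Fix $i_0\in\mathbf L$. For each $\theta\in\Theta$ and each edge $uv$, form a *test schedule* with the following runs:

- a run of $u$ that ends at $\theta$;
- a run of $v$ that starts at $\theta+\sigma_0$;
- a run of $i_0$ that starts at $\theta'-1$, for every other $\theta'\in\Theta$.

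The choice of $\omega$ makes these schedules feasible. We refer to the test schedules with a given $\theta$ as *block* $\theta$, and index them by the edges.

On block $\theta$, the slack of (A4) for $(\theta,\mathbf A)$ is $S_{\mathbf A}$. On every other block it is zero, because $\tau_{i_0}\ge2$ and so the run $(i_0,\theta-1)$ is counted.

Now take a sharp formulation with $K\le\gamma^anT/\ln n$ additional variables. Fix feasible values of these variables for each test schedule. The slack of each inequality of the formulation becomes a nonnegative function on the test schedules.

Inequality (A4) is valid, and a single run attains it. By LP duality, its slack on the feasible set is a nonnegative combination of the slacks of the formulation. Any slack used in this combination vanishes outside block $\theta$. Let $\mathcal N_\theta$ be the set of nonzero slack functions that vanish outside this block. These sets are disjoint, and each generates all the functions $S_{\mathbf A}$ on its block.

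An affine function of $X$ is additive on each block. Modulo the functions that are additive on each block, all slacks therefore lie in a space of dimension at most $K$. Let $k_\theta$ be the dimension of the span of $\mathcal N_\theta$ in this quotient. The blocks are disjoint, so $\sum_\theta k_\theta\le K$. Thus at least $q/2$ blocks have

$$k_\theta\le2K/q\le k:=\lceil6\omega\gamma^an/\ln n\rceil\le7\omega\gamma^an/\ln n.$$

Since $N\ge n/3$ and $a^2\le4^a$, the right side of (A3) is at least $\rho^{4a+12}n/(210\cdot4^a\ln n)$. Our choice of $\gamma$ therefore ensures (A3).

Apply the Lemma to each of these blocks, with $\mathcal V$ spanned by $\mathcal N_\theta$ and the additive functions. The formulation has at least $\frac q4\binom Na\ge\gamma T\binom Na$ inequalities. ■

## Appendix 3: Proofs of Theorem 4 and Corollary 3

Write $(i,t)\prec(i',t')$ when (1) holds. Under Assumption 2 this is a partial order, and the schedules are its chains. Call two runs *compatible* if one precedes the other. A *clique* is a set of runs of which no two are compatible.

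The conflict graph is perfect by Dilworth's theorem (1950); see Lukac (2004) for perfection in a related railway model. The stable set polytope of a perfect graph is described by nonnegativity and the maximal clique inequalities (Chvátal, 1975), and each of these defines a facet. Hence $\phi$ is the number of maximal cliques.

The proof combines majority sampling (Freund, 1995) with the known link between maximal cliques and induced matchings in the complementary graph (Farber et al., 1993).

*Proof of Theorem 4:* Replace every negative coefficient in the $m$ inequalities by zero. This tightens them, and they remain valid because $\mathbf H$ is closed under deleting runs. Discard those with right-hand side zero, which are now trivial, and scale the others to $\pi\cdot X\le1$. Then $0\le\pi_x\le1$ for each run $x$, and $\pi_x+\pi_y\le1$ for compatible $x,y$.

For any nonempty clique $\mathbf K$, the gap bound and LP duality give a probability distribution on the inequalities with

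$$\mathbb E[\pi_x]\ge(1+\varepsilon)/2\qquad\forall x\in\mathbf K.\tag{A5}$$

Suppose that there are $h$ disjoint compatible pairs of runs, with no other compatibilities among these $2h$ runs. Choosing one run from each pair uniformly at random gives a clique. By (A5), some inequality has coefficient sum at least $h(1+\varepsilon)/2$ on this clique. For a fixed inequality the expected sum is at most $h/2$. By Hoeffding's inequality, it reaches $h(1+\varepsilon)/2$ with probability at most $e^{-\varepsilon^2h/2}$. Therefore

$$h\le2\varepsilon^{-2}\ln m.\tag{A6}$$

Let $\mathbf K$ be a maximal clique. Choose a minimal $\mathbf K_0\subseteq\mathbf K$ such that every run outside $\mathbf K$ is compatible with a member of $\mathbf K_0$. By minimality, each $x\in\mathbf K_0$ has a run $y_x\notin\mathbf K$ that is compatible with $x$ and with no other member of $\mathbf K_0$.

At least half of these pairs have the same orientation, say $y_x\prec x$. Among them, $y_x\prec y_{x'}$ is impossible, because it would imply $y_x\prec x'$. So (A6) applies, and $|\mathbf K_0|\le4\varepsilon^{-2}\ln m$.

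Sample

$$\ell=1+\lfloor2\varepsilon^{-2}\ln(4\varepsilon^{-2}\ln m)\rfloor$$

inequalities independently from the distribution in (A5), and let $\bar\pi$ be their average. The probability that $\bar\pi_x\le1/2$ for some $x\in\mathbf K_0$ is at most $|\mathbf K_0|e^{-\varepsilon^2\ell/2}<1$.

For some sample, the set $\mathbf K_1=\{x:\bar\pi_x>1/2\}$ thus contains $\mathbf K_0$. It is a clique, so $\mathbf K_0\subseteq\mathbf K_1\subseteq\mathbf K$. Hence $\mathbf K$ is exactly the set of runs that are compatible with no member of $\mathbf K_1$. The sample determines $\mathbf K$, and $\phi\le m^\ell$. ■

*Proof of Corollary 3:* The matrix of (2) is an interval matrix, so its optimum is attained by a set of non-overlapping runs. Since $s\le\min_i\tau_i$, the runs in odd positions form a schedule, and so do those in even positions. The gap is therefore at most $2$.

The same hypothesis implies Assumption 2. Let $a=\Theta(\log n)$ be the largest admissible value in Appendix 2, and fix $\theta=\omega$. For each $a$-set $\mathbf A$, the runs counted in (A4) form a clique.

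For $\mathbf A\ne\mathbf A'$, (P1) gives $u\in\mathbf A\setminus\mathbf A'$ and $v\in\Gamma(u)\setminus\Gamma(\mathbf A')$. The run of $u$ that ends at $\theta$ lies in the clique of $\mathbf A$. It is compatible with the run of $v$ that starts at $\theta+\sigma_0$, which lies in the clique of $\mathbf A'$. These cliques therefore extend to distinct maximal cliques, and $\phi\ge\binom Na=n^{\Omega(\log n)}$.

Adding $X\ge0$ to a relaxation does not increase its gap. Suppose that $m=n^{O(1)}$ and that the gap is at most $2/(1+\varepsilon)$ with $\varepsilon=(\ln n)^{-1/3}$. Theorem 4 then gives $\phi\le n^{o(\log n)}$, a contradiction. ■
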